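# Two-Sided Wasserstein Bounds and Minimax Rates for Locally Stationary Functional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally stationary functional time series (LSFTS) are sequences of dependent curves whose law drifts slowly. For a scalar response with such a covariate, Tinio, Alaya and Bouzebda bounded the expected $1$-Wasserstein error of the Nadaraya–Watson (NW) conditional distribution estimator by $h+1/(T^{1/2}h\phi(h))$, where $\phi$ is the small ball probability. We prove non-asymptotic upper and lower bounds for this estimator in Wasserstein distance of every order. They hold for any polynomial mixing rate and match when $\phi$ is doubling. We also find the minimax rate for arbitrary $\phi$ and attain it with a data-driven bandwidth. If $\phi(h)\asymp h^\tau$ and the response has more than two moments, the minimax rate in $W_1$ is $T^{-1/d^\star}$, with
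$$d^\star=\max\{\tau+3,\ \tau+1+\tau/\gamma,\ 1+\tau/\rho,\ 1/\gamma\}.$$
Here $\gamma$ is the mixing exponent and $\rho$ is the moment exponent in the definition of local stationarity. The earlier bound gives at best $T^{-1/(2\tau+4)}$. For exponentially small ball probabilities we obtain the exact asymptotic minimax constant.

**Keywords:** Conditional distribution; Functional data; Local stationarity; Minimax rate; Strong mixing; Wasserstein distance

## 1 Introduction

Temperature profiles, load curves and intraday price paths are naturally recorded as sequences of random functions. The stationary theory of such sequences is well developed, both for linear models [3] and for kernel methods [10]. Over long records, however, the law of the curves tends to drift.

Locally stationary time series (LSTS), introduced by Dahlhaus [7], describe this drift through stationary approximations indexed by rescaled time. Vogt [27] studied kernel regression for such series, and van Delft and Eichler [25] extended the notion to curves. For LSFTS, Kurisu [14] estimated the conditional mean with stochastic error $\mathcal O_{\mathbb P}(\sqrt{\log T/(Th\phi(h))})$, uniformly in time. His conditions require that two distinct covariates both fall in a given ball of radius $h$ with probability $\mathcal O(\phi(h)^2)$.

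Forecasting often calls for the whole conditional law, and Wasserstein distance is a natural loss for it. For independent data with Euclidean covariates, Dombry, Modeste and Pic [9] found the minimax rate in $W_1$ for a scalar response, and Bénézet, Cheng and Jaimungal [1] treated vector responses. Park, Moon and Kim [19] obtained integrated minimax rates for bounded responses, including higher Wasserstein orders under two-sided density bounds. For independent functional covariates, lower bounds under other losses are due to Mas [17] and to Chagny and Roche [5].

For LSTS, the Wasserstein bounds known to us are those of Tinio, Alaya and Bouzebda. They treat Euclidean covariates in [21, 23] and functional covariates in [22], which is the closest work to ours. Theorem 1 of [22] assumes $\beta$-mixing with exponent $\gamma>2$ and $T^{1/2}h\phi(h)\to\infty$. At interior time points it gives
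$$\mathbb E\,W_1\big(\hat\pi_t(\cdot|x),\pi_t^\star(\cdot|x)\big)\lesssim \frac1{T^{1/2}h\phi(h)}+h. \tag{1}$$
No lower bound accompanies it.

**Contributions.** We improve (1) as follows.

1. Theorems 1 and 2 bound the worst-case $W_r$ risk of the NW estimator from above and below, for all $r\ge1$, $\gamma>0$ and $\rho>0$. Only an $r$th moment is needed, and no joint small ball condition is imposed. In the regime of (1), with doubling $\phi$, the stochastic term is $(Th\phi(h))^{-1/2}$, smaller than in (1) by the factor $\sqrt{h\phi(h)}$.
2. Theorem 3 gives the minimax rate over all estimators, for any small ball function and without a logarithmic gap. It is attained by a bandwidth rule that does not use $\phi$, $\gamma$ or $\rho$. In particular, the quality of the stationary approximation can by itself determine the rate.
3. Theorem 4 extends the $W_1$ bounds, for the truncated loss, to covariates that depend on past responses.
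4. Theorem 5 gives the exact minimax constant for covariates of exponential type, such as Brownian curves.

**Layout.** Section 2 recalls the background. Section 3 states the assumptions, the bounds and the bandwidth rule. Section 4 works out the two standard families of small ball probabilities, and Section 5 concludes. Proofs are in the appendices.

**Notation.** We write $\|Z\|_{L_r}=(\mathbb E|Z|^r)^{1/r}$, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. The Dirac mass at $y$ is $\delta_y$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the kernels and on the parameters $r,q,\theta,\rho,C_U,\gamma,A,L,M$ introduced below. The symbols $\lesssim$ and $\asymp$ denote inequality and equivalence up to factors independent of $T$, $t$ and the bandwidths.

## 2 Background on LSTS and Wasserstein distance

### 2.1 Locally stationary time series

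Let $\mathscr H$ be a separable space with a semi-metric $\mathsf D$ satisfying the triangle inequality. We observe $(X_{t,T},Y_{t,T})\in\mathscr H\times\mathbb R$, $t=1,\dots,T$, with
$$Y_{t,T}=G\big(\tfrac tT,X_{t,T},\varepsilon_t\big). \tag{2}$$
The map $G$ is measurable. The $\varepsilon_t$ are i.i.d. copies of a uniform variable $\varepsilon$ on $(0,1)$, and they are independent of the covariates except in Theorem 4. The target $\pi_t^\star(\cdot|x)$ is the law of $G(t/T,x,\varepsilon)$.

Since $G$ may be any conditional quantile function, (2) does not restrict the conditional laws. The model of [22] is the additive case
$$G(u,z,\varepsilon)=m^\star(u,z)+F_\mu^{-1}(\varepsilon), \tag{3}$$
where $F_\mu$ is the distribution function of a centred noise law $\mu$.

**Definition 1** ([14, 27]). The array $\{X_{t,T}\}$ is locally stationary with constants $\rho,C_U>0$ if, for each $u\in[0,1]$, there are a strictly stationary process $\{X_t(u)\}$ and positive variables $U_{t,T}(u)$ such that
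$$\mathsf D\big(X_{t,T},X_t(u)\big)\le\Big(\Big|\frac tT-u\Big|+\frac1T\Big)U_{t,T}(u)\ \text{ a.s.},\qquad \mathbb E\,U_{t,T}(u)^\rho\le C_U. \tag{4}$$

### 2.2 Wasserstein distance

For laws $\mu,\mu'$ with finite $r$th moments, $W_r(\mu,\mu')$ is the infimum of $\|Z-Z'\|_{L_r}$ over couplings $Z\sim\mu$, $Z'\sim\mu'$. By Kantorovich duality [26], $W_r^r$ is a supremum of affine functionals of $(\mu,\mu')$. It is therefore jointly convex and satisfies Jensen's inequality. On the line the quantile coupling is optimal, and $W_1(\mu,\mu')=\int|F_\mu-F_{\mu'}|$.

Let $\mu_k$ be the empirical measure of $k$ independent draws from $\mu$. Our bounds are expressed through
$$w_r(\mu,s)=\big\|W_r(\mu_{\lceil s\rceil},\mu)\big\|_{L_r},\qquad s>0, \tag{5}$$
which tends to zero as $s\to\infty$. By [2, Section 3],
$$w_1(\mu,s)\le J(\mu)s^{-1/2},\qquad J(\mu)=\int\sqrt{F_\mu(1-F_\mu)}, \tag{6}$$
and $w_1(\mu,s)\ge c_\mu s^{-1/2}$ for $s\geq1$ whenever $\mu$ is not a Dirac mass.

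Suppose that $\int|y|^q\,\mathrm d\mu\le M^q$, where $q>r$ and $q\ne2r$. Theorem 1 of [11] states that $\mathbb EW_r^r(\mu_k,\mu)\le CM^r(k^{-1/2}+k^{-(q-r)/q})$. Hence
$$w_r(\mu,s)\le Cs^{-1/\lambda},\qquad \lambda=\max\Big\{2r,\frac{qr}{q-r}\Big\}. \tag{7}$$

### 2.3 Small ball probability

Let $B(x,h)=\{z:\mathsf D(x,z)\le h\}$. The small ball function of a law $\nu$ on $\mathscr H$ at $x$ is $\phi_\nu(h)=\nu(B(x,h))$. We call $\phi$ *doubling* if $\phi(h/2)\gtrsim\phi(h)$. The two standard families [10, 15] are the *fractal type*, $\phi(h)\asymp h^\tau$, and the *exponential type*, $\phi(h)=\exp\{-(b+o(1))h^{-\tau}\}$, with $b,\tau>0$. Only the first is doubling.

### 2.4 Mixing condition

**Definition 2.** With $\mathcal B=\sigma(X_{s,T}:s\le t)$ and $\mathcal C=\sigma(X_{s,T}:s\ge t+k)$, set
$$\alpha(k)=\sup_{t,T}\sup_{E\in\mathcal B,\,E'\in\mathcal C}|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|,\qquad \beta(k)=\sup_{t,T}\mathbb E\sup_{E'\in\mathcal C}|\mathbb P(E'|\mathcal B)-\mathbb P(E')|.$$

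One has $\alpha(k)\le\beta(k)$; see [4]. Our upper bounds use only $\alpha$, while our lower bounds hold under the stronger $\beta$-mixing condition.

## 3 Nadaraya–Watson estimation with Wasserstein distance

Fix $x\in\mathscr H$ and $r\ge1$. We allow a time bandwidth $g\in(0,1/2]$ and a space bandwidth $h\in(0,1]$.

**Definition 3.** For $t\in\{1,\dots,T\}$, put
$$v_a=K_1\Big(\frac{t-a}{Tg}\Big)K_2\Big(\frac{\mathsf D(x,X_{a,T})}h\Big),\qquad V=V(g,h)=\sum_{a=1}^Tv_a. \tag{8}$$
If $V>0$, the NW estimator is $\hat\pi_t(\cdot|x)=\sum_a\omega_a\delta_{Y_{a,T}}$ with $\omega_a=v_a/V$. If $V=0$, we set $\omega_a=0$ and $\hat\pi_t(\cdot|x)=\delta_0$.

From now on we drop $(\cdot|x)$. The risk of an estimator $\check\pi$ is $\mathcal R_r(\check\pi)=\|W_r(\check\pi,\pi_t^\star)\|_{L_r}$.

### 3.1 Assumptions

**Assumption 1** (Local stationarity). The covariates satisfy Definition 1.

**Assumption 2** (Kernel functions). The kernels are measurable with values in $[0,1]$. The kernel $K_1$ vanishes outside $[-1,1]$, and $K_1\ge\kappa$ on $\mathcal I\cup(-\mathcal I)$ for some closed interval $\mathcal I\subset[0,1]$ of length $\kappa>0$. The kernel $K_2$ vanishes outside $[0,1]$, and $\inf_{[0,y]}K_2>0$ for every $y<1$.

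**Assumption 3** (Small ball probability). For some nondecreasing $\phi:(0,1]\to(0,1]$, we have $\mathbb P[X_t(u)\in B(x,h)]\ge\phi(h)$ for all $u$ and $h$.

**Assumption 4** (Conditional law). For all $u,u'\in[0,1]$ and $z,z'\in\mathscr H$,
$$\|G(u,z,\varepsilon)-G(u',z',\varepsilon)\|_{L_r}\le L\big(|u-u'|+\mathsf D(z,z')\big),\qquad \|G(u,x,\varepsilon)\|_{L_r}\le M.$$

**Assumption 5** (Mixing condition). For some $A,\gamma>0$, we have $\alpha(k)\le Ak^{-\gamma}$ for all $k\ge1$.

All nonnegative kernels admitted in [22] satisfy Assumption 2 after rescaling, with $g$ a fixed multiple of $h$. Assumption 3 is the lower half of the small ball condition used there. Our constants do not depend on $x$ or $\phi$, so the upper bounds are uniform over any set of points sharing the same $\phi$ and $M$. The bound $M$ controls the loss when $V$ is small or zero.

When $G$ is the quantile function, Assumption 4 says that the conditional law is Lipschitz in $W_r$. In model (3) it says that $m^\star$ is Lipschitz. Theorem 1 uses this only within the bandwidths, and at small distances it follows from the Lipschitz condition on distribution functions in [22]. Indeed, suppose $\mu((-R,R])\ge1/2$. Covering $(-R,R]$ by intervals of length $\delta\wedge1$ gives $\sup_y\{F_\mu(y+\delta)-F_\mu(y)\}\ge(\delta\wedge1)/(4R+2)$.

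For lower bounds, let $\mathscr H$ be a vector space and let $\mathsf D$ come from a nonzero seminorm. Fix **any** law $\nu$ with $\phi_\nu(h)>0$ for $h>0$ and $\phi_\nu(0+)=0$. Let $\mathcal X(\nu)$ be the class of arrays satisfying (4), with $X_t(u)\sim\nu$ for all $u$ and $\beta(k)\le Ak^{-\gamma}$. These arrays satisfy Assumptions 1, 3 and 5 with $\phi=\phi_\nu$. Suprema over models are taken separately for each $T$.

### 3.2 Convergence in Wasserstein distance

**Theorem 1.** *Let Assumptions 1–5 hold and let $\theta\in(0,1)$. There are constants $c,C,C_0$ such that, whenever*
$$(Th)^\rho\phi(\theta h)\ge C_0, \tag{9}$$
*we have, for every $t\in\{1,\dots,T\}$,*
$$\mathcal R_r(\hat\pi_t)\le L(g+h)+C\Big[w_r\big(\pi_t^\star,Tg\phi(\theta h)\big)+(Tg)^{-\gamma/r}+e^{-cTg\phi(\theta h)^{1+1/\gamma}}\Big]. \tag{10}$$

The first term in brackets is the error of an empirical measure built from $Tg\phi(\theta h)$ independent draws from the target. The second accounts for long absences of the covariate from $B(x,h)$. The third accounts for visits that come in clusters. Local stationarity adds no error term and enters only through the threshold (9). The proof, in Appendix A.1, applies unchanged to responses in $\mathbb R^d$.

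Each of these features is necessary.

**Theorem 2.** *Let Assumption 2 hold, let $\phi=\phi_\nu$, and let $\mu\ne\delta_0$ be centred with finite $r$th moment. Take the supremum over covariates in $\mathcal X(\nu)$ and over models (3) with $L$-Lipschitz $m^\star$ and $m^\star(t/T,x)=0$, so that $\pi_t^\star=\mu$. If $Tg\ge1$ and $\phi(h)\le1/2$, then for every $t$,*
$$\sup\mathcal R_r(\hat\pi_t)\ge c\Big[g+w_r\big(\mu,Tg\phi(h)\big)+(Tg)^{-\gamma/r}+e^{-CTg\phi(h)^{1+1/\gamma}}\Big], \tag{11}$$
*where $c$ may also depend on $\mu$. If in addition $(Th)^\rho\phi(h)\le c_0:=3^{-\rho}C_U/2$, then $V=0$ almost surely for some array in $\mathcal X(\nu)$.*

When $\phi$ is doubling and $g\asymp h$, the bounds (10) and (11) differ only in their constants, including the one in the exponent. The threshold (9) is then sharp up to a constant as well.

**Corollary 1.** *Let Assumptions 1–5 hold with $r=1$, $\gamma\ge1/2$, $\rho\ge1$, $\phi$ doubling and $\sup_{t,T}J(\pi_t^\star)<\infty$. If $g\asymp h\to0$ and $Th\phi(h)^{1+1/\gamma}/\log(1/h)\to\infty$, then*
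$$\max_{1\le t\le T}\mathbb E\,W_1(\hat\pi_t,\pi_t^\star)\lesssim\frac1{\sqrt{Th\phi(h)}}+h.$$
*For $\phi=\phi_\nu$ this order cannot be improved.*

To compare with (1), put $z_T=T^{1/2}h\phi(h)$, so that $Th\phi(h)^2=z_T^2/h$. The conditions $\gamma>2$ and $z_T\to\infty$ of [22] thus imply the bandwidth condition of Corollary 1.

There is also a gain without doubling. For the exponential type, $\phi(\theta h)\gtrsim\phi(h)^{4/3}$ when $\theta$ is close to $1$. With $\gamma>2$ this gives $Th\phi(\theta h)^{1+1/\gamma}\gtrsim z_T^2/h$. Under the same tail condition, the bracket in (10) is then $\mathcal O(\sqrt h/z_T)$, against $1/z_T$ in (1).

**Remark 1.** Theorem 2 shows that (1) itself needs conditions on the tails and on $\rho$, although none is stated in [22].

- Consider integrable noise with $1-F_\mu(y)=1/(y\log^2y)$ for large $y$. Then $w_1(\mu,k)\ge\int_k^\infty(1-F_\mu)F_\mu^k\gtrsim1/\log k$, which excludes any polynomial rate.
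- Let $\phi(h)\asymp h^\tau$, $h=T^{-1/(2\tau+4)}$ and $\rho<\tau/(2\tau+3)$. Then $(Th)^\rho\phi(h)\to0$, so the denominator can vanish almost surely. The proof in [22] uses a first moment of $U_{t,T}(u)$, that is, $\rho\ge1$.

**Remark 2.** The means of two laws differ by at most their $W_1$ distance. Our upper bounds therefore also hold for the NW estimator of the conditional mean.

### 3.3 Bandwidth selection criterion

We now assume that, for some $q>r$ with $q\ne2r$,
$$\sup_u\|G(u,x,\varepsilon)\|_{L_q}\le M, \tag{12}$$
and we take $\lambda$ from (7). For $r=1$ and $q>2$, this gives $\lambda=2$. Define
$$\hat h=\min\big\{h\in\{\tfrac12,\tfrac14,\tfrac18,\dots\}:V(h,h)\ge h^{-\lambda}\big\}. \tag{13}$$
The set is finite because $V\le T$. Let $\tilde\pi_t$ be the NW estimator with $g=h=\hat h$. If the set is empty, put $\hat h=1$ and $\tilde\pi_t=\delta_0$. Balancing the bias against the observed local sample size is a known idea; see Guerre [13], Delattre and Gaïffas [8], and the dyadic partitions of [19].

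The rate is described by
$$h_T=\inf\Big\{h\in(0,1]:\ Th\ge\max\big\{h^{-\lambda}\phi(h)^{-1},\ \phi(h)^{-1-1/\gamma},\ \phi(h)^{-1/\rho}\big\}\Big\}, \tag{14}$$
with $\inf\emptyset=1$. Note that $h_T\ge T^{-1/3}$.

Let $\mathcal M_T=\inf_{\check\pi}\sup\mathcal R_r(\check\pi)$ be the minimax risk at $(t,x)$. The infimum is over all estimators. The supremum is over covariates in $\mathcal X(\nu)$ and maps $G$ satisfying Assumption 4 and (12).

**Theorem 3.** *(i) Under Assumptions 1–5 and (12), for all $T$ and $t$,*
$$\mathcal R_r(\tilde\pi_t)\le C\big(h_T+T^{-\gamma/r}\big).$$
*(ii) Let $\phi=\phi_\nu$. There are $c>0$ and $T_0$, which may depend on $\nu$, such that for all $T\ge T_0$ and all $t$,*
$$\mathcal M_T\ge c\big(h_T+T^{-\gamma/r}\big).$$
*For $r=1$ and $q>2$, this lower bound already holds within model (3) with Gaussian noise.*

In forecasting, later covariates often contain earlier responses, as they do in the data examples of [22]. The noise is then not independent of the whole covariate array. The next result allows such feedback.

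**Theorem 4.** *In (2), replace independence of the noise and the covariates by the condition that each $\varepsilon_a$ is independent of $(X_{1,T},\dots,X_{a,T},\varepsilon_1,\dots,\varepsilon_{a-1})$. Let Assumptions 1–5 hold with $r=2$, and let the inequality (12) hold for some $q>2$. Under (9),*
$$\mathbb E\big[1\wedge W_1(\hat\pi_t,\pi_t^\star)\big]\le C\Big[g+h+\big(Tg\phi(\theta h)\big)^{-1/2}+(Tg)^{-\gamma}+e^{-cTg\phi(\theta h)^{1+1/\gamma}}\Big].$$
*With $\lambda=2$ in (13) and (14),*
$$\mathbb E\big[1\wedge W_1(\tilde\pi_t,\pi_t^\star)\big]\le C\big[h_T+(Th_T)^{-\gamma}\big].$$

Since $Th_T\ge h_T^{-2}$, the last bound is of order $h_T$ when $\gamma\ge1/2$. For bounded responses the truncation affects only the constant.

## 4 Examples

### 4.1 Fractal-type processes

Solving (14) gives the following consequence of Theorem 3.

**Corollary 2.** *If $\phi_\nu(h)\asymp h^\tau$, then $\mathcal M_T\asymp T^{-1/d^\star}$, where*
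$$d^\star=\max\Big\{\tau+1+\lambda,\ \ \tau+1+\frac\tau\gamma,\ \ 1+\frac\tau\rho,\ \ \frac r\gamma\Big\},$$
*and $\tilde\pi_t$ attains this rate.*

The four entries come from sampling error, clustered visits, the stationary approximation and long absences, respectively.

For $r=1$, $q>2$, $\gamma>2$ and $\rho\ge1$, we get $d^\star=\tau+1+\max\{2,\tau/\gamma\}$. This is always smaller than the value $2\tau+4$ obtained by optimizing (1). For example, when $\tau=2$ the rate improves from $T^{-1/8}$ to $T^{-1/5}$. In this range, dependence leaves the rate unchanged exactly when $\gamma\ge\tau/2$.

If $d^\star=\tau+1+\tau/\gamma$, a deterministic bandwidth loses a logarithm. Indeed, for $g=h$ the right side of (11) is at least $c(h+e^{-CTh^{d^\star}})$. Distinguishing whether $Th^{d^\star}$ exceeds $(\log T)/(2Cd^\star)$ shows that this is $\gtrsim(\log T/T)^{1/d^\star}$.

### 4.2 Processes of exponential type

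Here the rate is logarithmic, as it is for independent data [5, 17]. The parameters $\gamma$ and $\rho$ appear in the leading constant.

**Theorem 5.** *Let $\phi_\nu(h)=\exp\{-(b+o(1))h^{-\tau}\}$ as $h\to0$. Then, uniformly in $t$,*
$$\mathcal M_T=(1+o(1))\,L\,\ell_T,\qquad \ell_T=\Big(\frac{b\,\max\{1+1/\gamma,\ 1/\rho\}}{\log T}\Big)^{1/\tau}.$$
*For each $\eta>0$, the NW estimator with $g=\ell_T^2$ and $h=(1+\eta)\ell_T$ has maximal risk at most $(1+\eta+o(1))L\ell_T$.*

For Wiener measure with the supremum norm and $x$ in the Cameron–Martin space, the hypothesis holds with $\tau=2$ and $b=\pi^2/8$ [15].

## 5 Conclusion

We have bounded the Wasserstein risk of the NW estimator for LSFTS from both sides, and shown that a bandwidth chosen from the covariates makes it minimax. As in [22], the risk is pointwise, with suprema over $(t,x)$ outside the expectation. We have not treated suprema inside the expectation, smoothness beyond Lipschitz, adaptation to $q$, or the exact minimax rate at $q=2r$.

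## Appendix A. Proofs of the main results

The proofs rest on five propositions, which are established in Appendix B.

**Proposition 1.** *Let $\xi_1,\xi_2,\dots$ be i.i.d. with a law $\mu$ having finite $r$th moment. For a deterministic probability vector $\omega$, put $\mathcal E(\omega)=\|W_r(\sum_i\omega_i\delta_{\xi_i},\mu)\|_{L_r}$. Let $k\ge1$ be an integer.*

*(i) If $\max_i\omega_i\le1/k$, then $\mathcal E(\omega)\le w_r(\mu,k)$.*

*(ii) If $\omega$ has at most $k$ nonzero entries, then $\mathcal E(\omega)\ge w_r(\mu,k)$.*

*(iii) The function $w_r(\mu,\cdot)$ is nonincreasing, and $w_r(\mu,2s)\ge(1-2^{-1/r})\,w_r(\mu,s)$.*

**Proposition 2.** *Let $I_1,\dots,I_n$ take values in $\{0,1\}$, with $\mathbb P[I_a=1]\ge p>0$ and strong mixing coefficients at most $Ak^{-\gamma}$. Then*
$$\mathbb P\Big[\sum_aI_a\le np/64\Big]\le Cn^{-\gamma}+Ce^{-cnp^{1+1/\gamma}}.$$

Such counts are usually handled by Bernstein or Fuk–Nagaev inequalities [20], as in the study of nearest-neighbour radii in [12]. See also [18] for the probability of at least one visit. Here we need a polynomial term that contains neither $p$ nor a logarithm.

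**Proposition 3.** *Under Assumptions 1, 2, 3 and 5, there are $c_1\in(0,1)$ and $C_0$ such that (9) implies, with $p=\phi(\theta h)$,*
$$\mathbb P[V<c_1Tgp]\le C(Tg)^{-\gamma}+Ce^{-cTgp^{1+1/\gamma}}.$$

**Proposition 4.** *Let $s\in(0,1]$ and $p=\phi_\nu(s)\le1/2$. Let $E$ be the event that $X_{a,T}\notin B(x,s)$ throughout a given set of $n$ consecutive indices. Each of the following holds for some array in $\mathcal X(\nu)$:*

*(i) $\mathbb P(E)\ge(1-p)e^{-Cnp^{1+1/\gamma}}$;*

*(ii) $\mathbb P(E)\ge cn^{-\gamma}$;*

*(iii) $\mathbb P(E)=1$, provided $(Ts)^\rho p\le c_0$.*

**Proposition 5.** *Let $d_1,\dots,d_T$ be martingale differences with conditional variances at most $\sigma^2$. Let $v_a\in[0,1]$ be predictable and $V=\sum_av_a$. For every $y>0$,*
$$\Big\|\mathbf 1_{V\ge y}\,V^{-1}\sum_av_ad_a\Big\|_{L_2}\le6\sigma/\sqrt y.$$

We also use a set $\mathcal J\subset\{1,\dots,T\}$ of $\lfloor\kappa Tg\rfloor$ consecutive indices, all on one side of $t$, on which $K_1((t-a)/(Tg))\ge\kappa$. Since $g\le1/2$, such a set exists inside $t+Tg\mathcal I$ if $t\le T/2$, and inside $t-Tg\mathcal I$ otherwise. We write $\mathbf X=(X_{1,T},\dots,X_{T,T})$.

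### A.1 Proof of Theorem 1

We separate bias from sampling error, as in [9] for $r=1$. The variables $Y_a'=G(t/T,x,\varepsilon_a)$ are i.i.d. with law $\pi_t^\star$ and are independent of $\mathbf X$. On $\{V>0\}$,
$$W_r^r\Big(\hat\pi_t,\sum_a\omega_a\delta_{Y'_a}\Big)\le\sum_a\omega_a|Y_{a,T}-Y_a'|^r.$$
If $\omega_a>0$, then $|a-t|\le Tg$ and $\mathsf D(x,X_{a,T})\le h$. By Assumption 4, the conditional mean of the right side given $\mathbf X$ is at most $L^r(g+h)^r$.

The integer $k=\max\{1,\lfloor V\rfloor\}$ satisfies $k\ge V/2$ and $\max_a\omega_a\le1/k$. Proposition 1(i) and Minkowski's inequality give
$$\mathbb E\big[W_r^r(\hat\pi_t,\pi_t^\star)\,\big|\,\mathbf X\big]^{1/r}\le L(g+h)+w_r(\pi_t^\star,V/2)\quad\text{on }\{V>0\}. \tag{15}$$
We always have $w_r(\pi_t^\star,\cdot)\le w_r(\pi_t^\star,1)\le2M$, and on $\{V=0\}$ the loss is at most $M$. With $p=\phi(\theta h)$, it follows that
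$$\mathcal R_r(\hat\pi_t)\le L(g+h)+w_r(\pi_t^\star,c_1Tgp/2)+2M\,\mathbb P[V<c_1Tgp]^{1/r}.$$
Propositions 1(iii) and 3 now yield (10). ∎

### A.2 Proof of Theorem 2

It suffices to obtain each term of (11) from some admissible model. The window $\mathcal W=\{a\in\{1,\dots,T\}:|a-t|\le Tg\}$ has at most $3Tg$ elements. If no covariate in the window lies in $B(x,h)$, then $V=0$ and the loss equals $\sigma_r:=W_r(\delta_0,\mu)>0$.

*Step 1. The last two terms.* Take $m^\star=0$ and apply Proposition 4 to $\mathcal W$ with $s=h$. Parts (i) and (ii) give the last two terms of (11). Part (iii) gives the final assertion of the theorem.

*Step 2. The sampling term.* Take i.i.d. covariates and $m^\star=0$, and put $y=Tg\phi(h)$. By Markov's inequality, with probability at least $1/2$ at most $6y$ weights are nonzero. On this event the conditional risk is at least $w_r(\mu,6y)$ if $V>0$, by Proposition 1(ii). If $V=0$, it equals $\sigma_r\ge w_r(\mu,6y)/2$. Proposition 1(iii) gives $\mathcal R_r(\hat\pi_t)\ge c\,w_r(\mu,y)$.

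*Step 3. The bias term.* If $\kappa Tg<2$, then $g\le C(Tg)^{-\gamma/r}$ and Step 1 suffices. Otherwise take i.i.d. covariates and $m^\star(u,z)=L|u-t/T|$. Comparing means gives
$$\mathbb E\,W_r(\hat\pi_t,\mu)\ge\frac LT\sum_a|a-t|\,\mathbb E\omega_a+\sigma_r\mathbb P[V=0].$$

Write $v_a=f_a\zeta_a$, where $f_a\in[0,1]$ is the time factor in (8) and the $\zeta_a$ are i.i.d. Let $j\in\mathcal J$, $a\ne j$ and $R=V-v_a-v_j$. Let $\omega_j'$ be the value of $\omega_j$ after exchanging $\zeta_a$ and $\zeta_j$; it has the same law as $\omega_j$. Since $f_j\ge\kappa f_a$, on $\{\omega_a>0\}$ we have
$$\frac1{\omega_j'}=1+\frac{f_a\zeta_j+R}{f_j\zeta_a}\le1+\frac{f_j\zeta_j+R}{\kappa^2f_a\zeta_a}\le\frac1{\kappa^2\omega_a}.$$
Thus $\mathbb E\omega_j\ge\kappa^2\max_a\mathbb E\omega_a\ge\kappa^2\mathbb P[V>0]/(3Tg)$. Moreover, $\sum_{j\in\mathcal J}|j-t|\ge(\kappa Tg)^2/16$. The risk is therefore at least $cg\,\mathbb P[V>0]+\sigma_r\mathbb P[V=0]$, which is at least a constant times $g$. ∎

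### A.3 Proof of Corollary 1

Take $\theta=1/2$. The hypotheses imply $Th\phi(h)\to\infty$, so (9) holds for large $T$ because $\rho\ge1$. By (6), the first term in the bracket of (10) is $\lesssim(Th\phi(h))^{-1/2}$. So is the second, because $\gamma\ge1/2$. The third is $o(h)$ by the bandwidth condition. Optimality follows from (11) and the lower bound stated after (6). ∎

### A.4 Proof of Theorem 3

*Step 1. Upper bound.* Use Proposition 3 with $\theta=1/2$. Fix $\Lambda\ge4$ with $(\Lambda/2)^\rho\ge C_0$ and $c_1\Lambda\ge2$. Let $h\in[\Lambda h_T,1/2]$ be dyadic, and put $y=h/(2h_T)\geq\Lambda/2$ and $p=\phi(h/2)\ge\phi(2h_T)$. By monotonicity, the inequality in (14) holds at $2h_T$. Hence
$$Thp\ge yh^{-\lambda},\qquad Thp^{1+1/\gamma}\ge y,\qquad (Th)^\rho p\ge y^\rho.$$
Consequently (9) holds, $c_1Thp\ge h^{-\lambda}$, and
$$\mathbb P[\hat h=2h]\le\mathbb P[V(h,h)<h^{-\lambda}]\le C(Th)^{-\gamma}+Ce^{-ch/h_T}. \tag{16}$$

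Since $\hat h$ depends only on $\mathbf X$, (15) and (7) give $\mathbb E[W_r^r(\tilde\pi_t,\pi_t^\star)|\mathbf X]\le C\hat h^r$. This also holds when $\hat h=1$. Summing over dyadic $h\in[\Lambda h_T,1/2]$,
$$\mathbb E\hat h^r\le(2\Lambda h_T)^r+C\sum_hh^re^{-ch/h_T}+C\sum_hh^r(Th)^{-\gamma}.$$
The first sum is at most $Ch_T^r$. If $\gamma<r$, the second is at most $CT^{-\gamma}$. If $\gamma\ge r$, then $(Th)^{-\gamma}\le(Th)^{-r/2}$, so the second is at most $CT^{-r/2}\le Ch_T^r$. This proves (i).

*Step 2. Reduction to two hypotheses.* We use Le Cam's method [24, Chapter 2]. For $s\in(0,1]$ with $Ls\le M/2$, put
$$\chi(u,z)=\Big(1-\frac{|u-t/T|+\mathsf D(x,z)}s\Big)_+,\qquad G_\pm(u,z,\varepsilon)=Q\big(\pm\chi(u,z),\varepsilon\big).$$
These maps satisfy Assumption 4 and (12) provided that, for $y,y'\in[-1,1]$,
$$\|Q(y,\varepsilon)-Q(y',\varepsilon)\|_{L_r}\le Ls|y-y'|,\qquad\|Q(y,\varepsilon)\|_{L_q}\le M. \tag{17}$$

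Let $Q_y$ be the law of $Q(y,\varepsilon)$ and put $\Delta=W_r(Q_1,Q_{-1})$. Let $P_\pm$ be the laws of the sample under $G_\pm$, with the same covariate array. Every estimator satisfies $W_r^r(\check\pi,Q_1)+W_r^r(\check\pi,Q_{-1})\ge2(\Delta/2)^r$. Therefore
$$\mathcal M_T\ge\frac\Delta2\Big(\int \mathrm dP_+\wedge \mathrm dP_-\Big)^{1/r}. \tag{18}$$
Let $N=\#\{a:\chi(a/T,X_{a,T})>0\}$, and write $\mathrm{Aff}(P,P')=\int\sqrt{\mathrm dP\,\mathrm dP'}$. The laws $P_\pm$ agree on $\{N=0\}$. Together with the Cauchy–Schwarz inequality, this gives
$$\int \mathrm dP_+\wedge \mathrm dP_-\ge\max\big\{\mathbb P[N=0],\ \tfrac12\mathrm{Aff}(P_+,P_-)^2\big\}. \tag{19}$$

*Step 3. Three families satisfying (17).*

(a) Let $Q(y,\varepsilon)=Lsy+\sigma\Phi^{-1}(\varepsilon)$, where $\Phi$ is the standard normal distribution function and $\sigma\|\Phi^{-1}(\varepsilon)\|_{L_q}=M/2$. Then (17) holds, $\Delta=2Ls$, and $\mathrm{Aff}(Q_y,Q_{-y})\ge1-L^2s^2/(2\sigma^2)$.

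(b) Let $4\delta=(Ls/M)^r$ and $Q(y,\varepsilon)=M\,\Pi\big(y+(\varepsilon-\tfrac12)/\delta\big)$, where $\Pi$ is the projection onto $[-1,1]$. This map is $M$-Lipschitz in $y$, and it depends on $y$ only when $|\varepsilon-\frac12|\le2\delta$. Hence (17) holds.

The map is nondecreasing in $\varepsilon$, and $Q(1,\varepsilon)-Q(-1,\varepsilon)\ge M$ when $|\varepsilon-\frac12|\le\delta$. So $\Delta\ge M(2\delta)^{1/r}\ge Ls/2$. The law $Q_y$ has atoms of mass $\frac12-\delta\pm\delta y$ at $\pm M$ and a uniform part of mass $2\delta$ on $(-M,M)$. Thus
$$\mathrm{Aff}(Q_y,Q_{-y})=2\delta+2\sqrt{(\tfrac12-\delta)^2-\delta^2y^2}\ge1-8\delta^2\ge1-Cs^{2r}.$$

(c) Let $\delta=(Ls/M)^{qr/(q-r)}$ and $Q(y,\varepsilon)=M\delta^{-1/q}\,y\,\mathbf 1_{\varepsilon\le\delta}$. Then (17) holds and $\mathrm{Aff}(Q_y,Q_{-y})\ge1-\delta$. The laws $Q_1$ and $Q_{-1}$ live on opposite half-lines, so $\Delta\ge\|Q(1,\varepsilon)\|_{L_r}=Ls$.

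One of (b) and (c) therefore has $\Delta\ge Ls/2$ and $\mathrm{Aff}(Q_y,Q_{-y})\ge1-Cs^\lambda$ for all $y$. If $r=1$ and $q>2$, family (a) has these properties too.

*Step 4. The term $h_T$.* We have $h_T\to0$. For large $T$, the radius $s=h_T/2$ is therefore small, with $\phi(s)\le1/2$ and $Ts\ge1$. The inequality in (14) fails at $s$, so one of three cases occurs.

- *$Ts\phi(s)<s^{-\lambda}$.* Take i.i.d. covariates and the family just selected. Then $\mathbb EN\le3Ts\phi(s)\le3s^{-\lambda}$. Conditional independence and Jensen's inequality give
$$\mathrm{Aff}(P_+,P_-)\ge\mathbb E(1-Cs^\lambda)^N\ge(1-Cs^\lambda)^{3s^{-\lambda}}\ge c.$$
- *$Ts\phi(s)^{1+1/\gamma}<1$.* Take family (a), and apply Proposition 4(i) to the indices with $|a-t|\le Ts$. Then $\mathbb P[N=0]\ge c$.
- *$(Ts)^\rho\phi(s)<1$.* Replace $s$ by $(1\wedge c_0^{1/\rho})s$, and take family (a) with the array of Proposition 4(iii). Then $N=0$ almost surely.

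In each case, (18) and (19) give $\mathcal M_T\ge ch_T$.

*Step 5. The term $T^{-\gamma/r}$.* Fix $s$, independent of $T$, with $\phi(s)\le1/2$ and $Ls\le M/2$. Take family (a) and apply Proposition 4(ii) with $n=T$. Then $\mathbb P[N=0]\ge cT^{-\gamma}$, so $\mathcal M_T\ge cT^{-\gamma/r}$. ∎

### A.5 Proof of Theorem 4

Let $\mathcal G_a$ be generated by $\varepsilon_1,\dots,\varepsilon_a$ and the covariates with index at most $a+1$. The weights $v_a$ are predictable. Define $Y_a'$ as in A.1, let $F$ be its distribution function, and put $Z_a=|Y_{a,T}-Y_a'|\mathbf 1_{v_a>0}$. On $\{V>0\}$,
$$W_1(\hat\pi_t,\pi_t^\star)\le\sum_a\omega_aZ_a+\int\Big|\sum_a\omega_a\big(\mathbf 1_{Y_a'\le z}-F(z)\big)\Big|\,\mathrm dz.$$
By Assumption 4, $\mathbb E[Z_a^2|\mathcal G_{a-1}]\le L^2(g+h)^2$. Apply Proposition 5 to $Z_a-\mathbb E[Z_a|\mathcal G_{a-1}]$ and, for each $z$, to $\mathbf 1_{Y_a'\le z}-F(z)$. Minkowski's integral inequality gives, for $y\ge1$,
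$$\big\|\mathbf 1_{V\ge y}W_1(\hat\pi_t,\pi_t^\star)\big\|_{L_2}\le7L(g+h)+6J(\pi_t^\star)/\sqrt y. \tag{20}$$
Here $J(\pi_t^\star)\le2\int_0^\infty1\wedge(M/z)^{q/2}\,\mathrm dz\le C$.

Proposition 3 and (16) concern only the covariates, so they remain valid. The first claim follows from (20) with $y=c_1Tg\phi(\theta h)$ and Proposition 3. It is trivial when this $y$ is below $1$.

For the second claim, let $p_h=\mathbb P[\hat h=h]$. By (20) with $y=h^{-2}$ and the Cauchy–Schwarz inequality,
$$\mathbb E\big[(1\wedge W_1(\tilde\pi_t,\pi_t^\star))\mathbf 1_{\hat h=h}\big]\le p_h\wedge Ch\sqrt{p_h}.$$
This is also true for $h=1$. The dyadic values $h<2\Lambda h_T$ contribute at most $Ch_T$ in total. For the others, (16) bounds the right side by $C(Th)^{-\gamma}+Che^{-ch/h_T}$. To see this, use $p_h$ when the polynomial term of (16) is the larger one, and $Ch\sqrt{p_h}$ otherwise. Summing over $h$ finishes the proof. ∎

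### A.6 Proof of Theorem 5

Put $\Gamma=\max\{1+1/\gamma,1/\rho\}$. For fixed $y>0$, we have $\phi_\nu(y\ell_T)=T^{-y^{-\tau}/\Gamma+o(1)}$.

For the upper bound, choose $\theta<1$ with $\zeta:=(\theta(1+\eta))^{-\tau}<1$, and let $p=\phi_\nu(\theta h)$. Both $g$ and $h$ are $T^{o(1)}$, so
$$Tgp\ge Tgp^{1+1/\gamma}\ge T^{1-\zeta+o(1)},\qquad(Th)^\rho p\ge T^{\rho(1-\zeta)+o(1)}.$$
Thus (9) holds for large $T$. By (7), the bracket in (10) is at most a negative power of $T$. The risk is therefore at most $L(g+h)+o(\ell_T)$.

For the lower bound, let $\eta\in(0,1)$ and take family (a) with $s=(1-\eta)\ell_T$. If $\Gamma=1+1/\gamma$, then $T\phi_\nu(s)^{1+1/\gamma}\to0$, and Proposition 4(i) with $n=T$ gives $\mathbb P[N=0]\to1$. If $\Gamma=1/\rho$, then $(Ts)^\rho\phi_\nu(s)\to0$, and Proposition 4(iii) gives the same conclusion. By (18) and (19), $\mathcal M_T\ge(1-o(1))Ls$. Letting $\eta\to0$ completes the proof. ∎

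## Appendix B. Proofs of Propositions 1–5

### B.1 Proof of Proposition 1

Parts (i) and (ii) use the majorization argument of Marshall and Proschan [16]. The function $\mathcal E^r$ is convex and invariant under permutations.

*(i)* An extreme point of $\{\omega:0\le\omega_i\le1/k,\ \sum_i\omega_i=1\}$ has at most one coordinate in $(0,1/k)$. Because the coordinates sum to $1$, it has none. It is thus uniform on $k$ coordinates, where $\mathcal E=w_r(\mu,k)$. Convexity gives the claim.

*(ii)* Average the cyclic shifts of $\omega$ on $k$ coordinates containing its support. The average is uniform, and convexity applies again.

*(iii)* Monotonicity follows from (i). Since $\lceil2s\rceil\le2\lceil s\rceil$, we may assume that $s=k$ is an integer. Jensen's inequality, conditionally on the first $k$ draws, gives
$$w_r(\mu,2k)\ge\big\|W_r\big(\tfrac12(\mu_k+\mu),\mu\big)\big\|_{L_r}.$$
Let $\eta_0=\mu$ and $\eta_{j+1}=\frac12(\eta_j+\mu_k)$. Joint convexity gives $W_r^r(\eta_{j+1},\eta_j)\le2^{-j}W_r^r(\eta_1,\mu)$ and $W_r^r(\eta_j,\mu_k)\le2^{-j}W_r^r(\mu,\mu_k)\to0$. By the triangle inequality,
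$$W_r(\mu_k,\mu)\le(1-2^{-1/r})^{-1}W_r(\eta_1,\mu).$$
Taking $L_r$ norms finishes the proof. ∎

### B.2 Proof of Proposition 2

*Step 1. One block.* Let $k=\lceil(256A/p)^{1/\gamma}\rceil$, so that $\alpha(k)\le p/256$. Put
$$\xi_a=\frac{pI_a}{\mathbb P[I_a=1]}\le I_a,\qquad e_a=\mathbb E[\xi_a\,|\,I_j:j\le a-k],\qquad d_a=\xi_a-e_a.$$
Since $\mathbb E\xi_a=p$,
$$\mathbb E(p-e_a)_+=-\mathrm{Cov}(\xi_a,\mathbf 1_{e_a<p})\le\alpha(k).$$
Also $\mathbb Ed_a^2\le p$, and $\mathbb Ed_ad_{a'}=0$ when $|a-a'|\ge k$. Over a block of $l$ consecutive indices we therefore have $\mathbb E(\sum d_a)^2\le2klp$ and
$$\sum I_a\ge lp-\sum(p-e_a)_+-\Big|\sum d_a\Big|.$$
The inequalities of Markov and Chebyshev give
$$\mathbb P\Big[\sum I_a\le\frac{lp}2\Big]\le\frac{4\alpha(k)}p+\frac{32k}{lp}\le\frac1{32} \tag{21}$$
whenever $l\ge l_0:=2048\big((256A)^{1/\gamma}+1\big)p^{-1-1/\gamma}$.

*Step 2. Several blocks.* Put $m=\lfloor n/3\rfloor$. If $m<4l_0$, then $np^{1+1/\gamma}$ is bounded and the proposition holds with $C$ large enough. Assume that $m\ge4l_0$, which implies $m\ge n/4$.

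Let $R$ be an integer with $1\le R\le m/(4l_0)$, and put $l=\lfloor m/(2R)\rfloor\ge m/(4R)\ge l_0$. Any stretch of $m$ consecutive indices contains $R$ blocks of length $l$ separated by gaps of length $l$. Let $B_j$ be the event that the sum over the $j$th block is at most $lp/2$. Put $\mathcal F_j=\sigma(B_1,\dots,B_j)$ and $E_j=\{\mathbb P(B_j|\mathcal F_{j-1})>1/16\}$. By (21),
$$\tfrac1{32}\mathbb P(E_j)\le\mathbb P(B_j\cap E_j)-\mathbb P(B_j)\mathbb P(E_j)\le Al^{-\gamma}.$$

The event $B_j\setminus E_j$ lies in $\mathcal F_j$ and has conditional probability at most $1/16$ given $\mathcal F_{j-1}$. By a union bound over subsets, at least $R/2$ of these events occur with probability at most $2^R16^{-R/2}=2^{-R}$. If fewer than $R/2$ of the $B_j$ occur, the sum over the stretch exceeds $Rlp/4\ge mp/16$. Hence that sum is at most $mp/16$ with probability at most
$$\delta:=2^{-R}+32AR\,(4R/m)^\gamma.$$

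*Step 3. Squaring the bound.* If the total sum is at most $np/64$, then the sums over the first $m$ and the last $m$ indices are both at most $mp/16$. These two stretches are at least $n/3$ apart. So
$$\mathbb P\Big[\sum_aI_a\le\frac{np}{64}\Big]\le\delta^2+A(n/3)^{-\gamma}\le2\cdot4^{-R}+CR^{2+2\gamma}n^{-2\gamma}+Cn^{-\gamma}.$$
Choose $R=\lfloor m/(4l_0)\rfloor\wedge\lceil\gamma\log_2n\rceil$. Then $R^{2+2\gamma}\le Cn^\gamma$ and $4^{-R}\le n^{-2\gamma}+4^{-m/(8l_0)}$, which proves the proposition. ∎

### B.3 Proof of Proposition 3

The claim is trivial if $\kappa Tg<1$. Otherwise $|\mathcal J|\ge\kappa Tg/2$. Put $\theta'=(1+\theta)/2$, $\kappa'=\inf_{[0,\theta']}K_2$ and $I_a=\mathbf 1\{X_{a,T}\in B(x,\theta'h)\}$. By (4) at $u=a/T$ and Markov's inequality,
$$\mathbb P[I_a=1]\ge p-\mathbb P\Big[U_{a,T}(a/T)>\frac{(1-\theta)Th}2\Big]\ge p-C_U\Big(\frac2{(1-\theta)Th}\Big)^\rho\ge\frac p2,$$
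provided $C_0=2C_U(2/(1-\theta))^\rho$. Since $V\ge\kappa\kappa'\sum_{a\in\mathcal J}I_a$, Proposition 2 gives the claim with $c_1=\kappa^2\kappa'/256$. ∎

### B.4 Proof of Proposition 4

Write $B=B(x,s)$. Let $(S_a)$ be a stationary Markov chain on $\{0,1\}$ with $\mathbb P[S_a=1]=\varpi$. At each step it is redrawn from its stationary law with probability $\eta$, and otherwise it stays in place. Given $(S_a)$, draw the $X_a$ independently with laws $\nu_{S_a}$, where $\varpi\nu_1+(1-\varpi)\nu_0=\nu$. Set $X_{a,T}=X_a(u)=X_a$, so that (4) holds trivially.

The pair $(S_a,X_a)$ is a stationary Markov chain. Its $\beta$-coefficient is the mean total variation distance between its $k$-step law and its stationary law [4]. Using $e^{-y}\le(\gamma/y)^\gamma$, we get
$$\beta(k)\le2\varpi(1-\varpi)(1-\eta)^k\le2\varpi(\gamma/\eta)^\gamma k^{-\gamma}.$$
The array thus belongs to $\mathcal X(\nu)$ if $\eta=1$ or $2\varpi\gamma^\gamma\le A\eta^\gamma$.

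*(i)* Take $\varpi=p$, $\nu_1=\nu(\cdot|B)$, $\nu_0=\nu(\cdot|B^c)$ and $\eta=1\wedge\gamma(2p/A)^{1/\gamma}$. Then
$$\mathbb P(E)=(1-p)(1-\eta p)^{n-1}\ge(1-p)e^{-2n\eta p}.$$

*(ii)* Take $\eta=1/n$, $\varpi=\frac12\big(1\wedge A(\gamma n)^{-\gamma}\big)$ and $\nu_1=\nu(\cdot|B^c)$. Since $\varpi\le1-p$, the measure $\nu_0=(\nu-\varpi\nu_1)/(1-\varpi)$ is a probability. The chain stays in state $1$ throughout the $n$ indices with probability at least $\varpi(1-1/n)^{n-1}\ge\varpi/e$, and then $E$ occurs.

*(iii)* Let $X_a(u)=\xi_a$ be i.i.d. with law $\nu$, and pick $z$ with $\mathsf D(x,z)=2s$. Put $X_{a,T}=z$ if $\xi_a\in B$, and $X_{a,T}=\xi_a$ otherwise. These covariates are independent and avoid $B$. The distance bound in (4) holds with
$$U_{a,T}(u)=\max\big\{3Ts\,\mathbf 1_{\xi_a\in B},\ (C_U/2)^{1/\rho}\big\},$$
and $\mathbb EU_{a,T}(u)^\rho\le(3Ts)^\rho p+C_U/2\le C_U$. ∎

### B.5 Proof of Proposition 5

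The argument is of Hájek–Rényi–Chow type [6]. Put $V_a=\sum_{j\le a}v_j$ and $S_a=\sum_{j\le a}v_jd_j/(y+V_j)$. This is a martingale, and
$$\mathbb ES_T^2\le\sigma^2\,\mathbb E\sum_j\frac{v_j}{(y+V_{j-1})(y+V_j)}\le\frac{\sigma^2}y.$$
Summation by parts gives $\sum_av_ad_a=(y+V)S_T-\sum_av_aS_{a-1}$. On $\{V\ge y\}$ this is at most $3V\max_a|S_a|$ in absolute value. Doob's inequality gives $\|\max_a|S_a|\|_{L_2}\le2\sigma/\sqrt y$, which proves the claim. ∎
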